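# The Cyclic Algorithm for the Split Common Fixed Point Problem at the Critical Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cyclic algorithm for a consistent split common fixed point problem in Hilbert spaces is known to converge weakly for step sizes below $2/\|A\|^2$. We determine when this endpoint may itself be used. To the operator $A$ and the solution set we attach a linear subspace $\mathcal R$. At the endpoint, the algorithm converges weakly to a solution for all multiple-sets split feasibility problems with these data if and only if $\mathcal R$ is dense. It does so for all problems with these data and demiclosed cutter operators if and only if $\mathcal R$ is the whole space. In particular, the endpoint is admissible for every consistent multiple-sets split feasibility problem exactly when $A$ does not attain its norm. For projections we also describe the iterates when convergence fails, provided that there is a single pair of sets or that $A$ is compact.

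## 1 Introduction

Let $A:\mathcal H\to\mathcal K$ be a nonzero bounded linear operator between real Hilbert spaces. The multiple-sets split feasibility problem (MSSFP) [13] asks for a point $x^*$ such that

$$x^*\in\bigcap_{i=1}^p C_i\quad\text{and}\quad Ax^*\in\bigcap_{i=1}^p Q_i, \tag{1.1}$$

where the sets $C_i\subset\mathcal H$ and $Q_i\subset\mathcal K$ are closed and convex. The case $p=1$ is the split feasibility problem (SFP) [12].

Replacing the sets by fixed point sets of operators $U_i$ on $\mathcal H$ and $T_i$ on $\mathcal K$ gives the split common fixed point problem (SCFP) of Censor and Segal [14]:

$$x^*\in\bigcap_{i=1}^p \operatorname{Fix}(U_i)\quad\text{and}\quad Ax^*\in\bigcap_{i=1}^p \operatorname{Fix}(T_i). \tag{1.2}$$

Its solution set $\Omega$ is assumed nonempty throughout.

Xu [24] (see also [23]) solved (1.2) by the cyclic algorithm

$$x_{n+1}=U_{[n]}\big(x_n-\gamma_nA^*(I-T_{[n]})Ax_n\big), \tag{1.3}$$

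where $[n]\in\{1,\dots,p\}$ is congruent to $n$ modulo $p$. He proved weak convergence to a solution when the operators are demiclosed cutters and $\gamma_n\equiv\gamma\in(0,2/\|A\|^2)$. For $p=1$ and projections, (1.3) is Byrne's CQ algorithm [9]:

$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big). \tag{1.4}$$

Later work allows variable and extrapolated steps [10, 11, 19], but keeps the relaxation parameter away from its upper limit.

A constant step above $2/\|A\|^2$ produces unbounded orbits already for $C=\mathcal H$ and $Q=\{0\}$. The *critical step* $2/\|A\|^2$ is more delicate, and it has been treated in two special situations. For a solvable linear equation, (1.4) converges at the critical step from every starting point precisely when $A$ does not attain its norm; this is a theorem of Krasnosel'skii [18], proved by spectral theory. For $A=I$ the critical step is a reflection. Motzkin and Schoenberg [20] showed that their reflection method for finitely many linear inequalities terminates when the solution set has full dimension, and Bauschke and Kruk [5] treated reflections in an obtuse cone. Both papers work in Euclidean space.

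We ask for which pairs $(A,\Omega)$ the critical step can be used in (1.3). The answer depends on the linear subspace

$$\mathcal R=D(\mathcal K)+\operatorname{span}(G-G),\qquad D=(\|A\|^2I-AA^*)^{1/2},\quad G=\overline{A(\Omega)}, \tag{1.5}$$

which need not be closed in $\mathcal K$. Consider all problems with operator $A$ and solution set $\Omega$ in which the $U_i$ are demiclosed cutters. Weak convergence to a solution at the critical step is guaranteed

- for projections or firmly nonexpansive $T_i$, if and only if $\mathcal R$ is dense in $\mathcal K$ (Theorem 3.3);
- for demiclosed cutters $T_i$, if and only if $\mathcal R=\mathcal K$ (Theorem 3.4).

The two summands in (1.5) account for the conditions of Krasnosel'skii and of Motzkin and Schoenberg. The two classes of operators, which share one convergence theorem below the critical step, are separated at that step. The argument of [24] cannot give the first result, because the iterates may converge weakly while $\|x_{n+1}-x_n\|$ stays bounded away from zero.

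Section 2 collects the tools. In Section 3 we prove the two criteria and then describe what happens for projections when the criteria fail. The CQ iterates approach, in the weak topology, a cycle of period at most two whose midpoint is a solution. If $C$ is affine, the oscillating part converges in norm. For arbitrary $p$ and compact $A$, the iterates are weakly asymptotic to an orbit of $p$ affine reflections.

## 2 Preliminaries

We use the following notation:

- $\to$ and $\rightharpoonup$ denote norm and weak convergence;
- $\omega_w(x_n)$ is the set of weak cluster points of $(x_n)$;
- $d(x,C)$ is the distance from $x$ to $C$, and $P_C$ is the projection onto a closed convex set $C$;
- $B$ is the closed unit ball of $\mathcal K$.

**Definition 2.1.** Let $T$ be an operator on a Hilbert space with $\operatorname{Fix}(T)\ne\emptyset$.

(a) $T$ is a *cutter* if $\langle x-Tx,\,z-Tx\rangle\le0$ for all $x$ and all $z\in\operatorname{Fix}(T)$.

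(b) A cutter is called *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

(c) $T$ is *firmly nonexpansive* if $\langle (x-Tx)-(y-Ty),\,Tx-Ty\rangle\ge0$ for all $x,y$.

The fixed point set of a cutter is closed and convex [4], and

$$\|Tx-z\|^2\le\|x-z\|^2-\|x-Tx\|^2,\qquad z\in\operatorname{Fix}(T). \tag{2.1}$$

Firmly nonexpansive operators with a fixed point are demiclosed cutters. Among them are the projections, which satisfy

$$\langle x-P_Cx,\,z-P_Cx\rangle\le0,\qquad z\in C. \tag{2.2}$$

Another example is used in the relaxed CQ algorithm [25]. Let $\varphi\ge0$ be a Lipschitz convex function with a zero, and select $\varphi'(y)\in\partial\varphi(y)$. The *subgradient projection* fixes the zeros of $\varphi$ and is given elsewhere by

$$Ty=y-\frac{\varphi(y)}{\|\varphi'(y)\|^2}\,\varphi'(y).$$

It is a cutter. It is demiclosed because $\varphi(y)\le\operatorname{Lip}(\varphi)\|y-Ty\|$ and $\varphi$ is weakly lower semicontinuous.

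A sequence $(x_n)$ is *Fejér monotone* with respect to a nonempty set $Y$ if $\|x_n-y\|$ is nonincreasing for each $y\in Y$.

**Lemma 2.2.** *Let $(x_n)$ be Fejér monotone with respect to $Y$.*

*(a) If $\omega_w(x_n)\subset Y$, then $(x_n)$ converges weakly.*

*(b) If $Y$ is closed and convex, then $(P_Yx_n)$ converges in norm. Any point $x^*\in Y\cap\operatorname{conv}\omega_w(x_n)$ equals its limit.*

*Proof.* For $y,y'\in Y$ the sequence $\langle x_n,y-y'\rangle$ converges, which gives (a). The existence of $\hat x=\lim P_Yx_n$ is in [3, Theorem 2.16]. As in [24], (2.2) yields $\langle x-\hat x,x^*-\hat x\rangle\le0$ for $x\in\omega_w(x_n)$. By convexity this also holds for $x=x^*$. $\square$

We shall also use four known facts.

**Lemma 2.3.** *(a) (Opial [22]) If $S$ is nonexpansive on a Hilbert space, has a fixed point, and $S^{n+1}x-S^nx\to0$, then $(S^nx)$ converges weakly.*

*(b) ([21, Theorem 2.1.5], whose proof is valid in Hilbert spaces) If $f$ is convex and $\nabla f$ is $1$-Lipschitz, then*

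$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2. \tag{2.3}$$

*(c) ([8, Section 1.6]) A nonexpansive map of a compact metric space onto itself is an isometry.*

*(d) (Hundal [16]) There are a closed hyperplane $H\ni0$, a closed convex cone $\Gamma$ in $\ell^2$, and a sequence $y_{n+1}=P_\Gamma P_Hy_n$ that converges to $0$ weakly but not in norm.*

**From now on $\|A\|=1$, so the critical step is $2$.** This loses no generality, since the general case is recovered by rescaling the norm of $\mathcal K$. We then have

$$\|w\|^2=\|A^*w\|^2+\|Dw\|^2,\qquad w\in\mathcal K. \tag{2.4}$$

Let $T$ be firmly nonexpansive and $V=I-2A^*(I-T)A$. With $w=(I-T)Ax$ and $w'=(I-T)Ay$, expanding the square gives

$$\|Vx-Vy\|^2=\|x-y\|^2-4\langle w-w',TAx-TAy\rangle-4\|D(w-w')\|^2. \tag{2.5}$$

Thus $V$ is nonexpansive.

Translating $\mathcal H$ by a solution $z$ and $\mathcal K$ by $Az$ changes neither $\mathcal R$ nor the form of the algorithm. We may therefore assume $0\in\Omega$ whenever this is convenient.

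## 3 Main results

We begin by reformulating the two conditions on $\mathcal R$. Put

$$E=\{e\in\mathcal H:\ \|Ae\|=\|e\|,\ \ e\perp\Omega-\Omega\}.$$

When $0\in\Omega$, put also $G_0=G\cap B$ and

$$\nu(w)=\|Dw\|+\sup_{q\in G_0}\langle w,q\rangle+\sup_{q\in G_0}\langle -w,q\rangle .$$

All three terms of $\nu$ are nonnegative.

**Lemma 3.1.** *(a) $A^*$ maps $\mathcal R^\perp$ isometrically onto $E$, with inverse $A$. Hence $\mathcal R$ is dense if and only if $E=\{0\}$.*

*(b) Let $0\in\Omega$. For each $y\in\mathcal R$ there is $c_y$ with $|\langle w,y\rangle|\le c_y\nu(w)$ for all $w$. Moreover, $\mathcal R=\mathcal K$ if and only if $\nu\ge\delta\|\cdot\|$ for some $\delta>0$.*

*Proof.* A vector $k$ lies in $\mathcal R^\perp$ if and only if $AA^*k=k$ and $A^*k\perp\Omega-\Omega$. Also, $\|Ae\|=\|e\|$ is equivalent to $A^*Ae=e$. This proves (a).

The function $\nu$ is the support function of the weakly compact, convex, symmetric set $\Sigma=D(B)+G_0-G_0$, and $\mathcal R=\bigcup_{t>0}t\Sigma$. This gives the first claim of (b). By Baire's theorem, $\mathcal R=\mathcal K$ if and only if $\Sigma\supset\delta B$ for some $\delta>0$. By separation, this inclusion is equivalent to $\nu\ge\delta\|\cdot\|$. $\square$

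We allow any step sizes satisfying

$$0<\inf_n\gamma_n,\qquad \gamma_n\le2. \tag{3.1}$$

For a sequence generated by (1.3) and for $z\in\Omega$, define $w_n$, $b_n$ and $s_n(z)$ by

$$w_n=(I-T_{[n]})Ax_n,\qquad x_{n+1}=x_n-\gamma_nA^*w_n-b_n,\qquad s_n(z)=\langle w_n,T_{[n]}Ax_n-Az\rangle .$$

**Lemma 3.2.** *Let the $U_i$ be demiclosed cutters, let the $T_i$ be cutters, and assume (3.1).*

*(a) For $z\in\Omega$ we have $s_n(z)\ge0$ and*

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\gamma_n\big(s_n(z)+\|Dw_n\|^2\big)-\|b_n\|^2. \tag{3.2}$$

*In particular, $s_n(z)\to0$, $Dw_n\to0$ and $b_n\to0$.*

*(b) The sequence $(w_n)$ is bounded and $\omega_w(w_n)\subset\mathcal R^\perp$.*

*(c) If $\mathcal R$ is dense and $x_{n_k}\rightharpoonup x$, then $x_{n_k+j}\rightharpoonup x$ for every fixed $j\ge0$, and $x\in\bigcap_i\operatorname{Fix}(U_i)$.*

*Proof.* The inequality $s_n(z)\ge0$ is the cutter property. Since $\langle A^*w_n,x_n-z\rangle=\|w_n\|^2+s_n(z)$,

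$$\|x_n-\gamma_nA^*w_n-z\|^2=\|x_n-z\|^2-2\gamma_n\big(s_n(z)+\|w_n\|^2\big)+\gamma_n^2\|A^*w_n\|^2 .$$

Now (3.2) follows from $\gamma_n^2\le2\gamma_n$, from (2.4), and from (2.1) applied to $U_{[n]}$.

By (2.1), $\|w_n\|\le\|x_n-z\|$, so $(w_n)$ is bounded. We have $Dw_n\to0$, and

$$\langle w_n,Az'-Az\rangle=s_n(z)-s_n(z')\to0,\qquad z,z'\in\Omega .$$

This proves (b).

If $\mathcal R$ is dense, then $w_n\rightharpoonup0$, and so $x_{n+1}-x_n\rightharpoonup0$. This gives the first claim of (c). Given $i$, choose $j_k\in[n_k,n_k+p)$ with $[j_k]=i$. The points $x_{j_k}-\gamma_{j_k}A^*w_{j_k}$ converge weakly to $x$, and $I-U_i$ maps them to $b_{j_k}\to0$. Hence $U_ix=x$. $\square$

The use of weakly vanishing increments goes back to Amemiya and Ando [1] and Bruck [7]. We combine it with a limit argument for monotone operators due to Brezis, Crandall and Pazy [6].

**Theorem 3.3.** *For a nonempty closed convex set $\Omega\subset\mathcal H$, the following are equivalent.*

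*(i) $\mathcal R$ is dense in $\mathcal K$.*

*(ii) For every SCFP with solution set $\Omega$, demiclosed cutters $U_i$ and firmly nonexpansive $T_i$, every sequence generated by (1.3) under (3.1) converges weakly to a point $x^*\in\Omega$, and $x^*=\lim P_\Omega x_n$.*

*(iii) For every SFP with solution set $\Omega$, every sequence generated by (1.4) with $\gamma=2$ converges weakly.*

*Proof.* Assume (i), and let $x\in\omega_w(x_n)$, $z\in\Omega$ and $1\le i\le p$. By Lemma 3.2, $U_ix=x$, $w_n\rightharpoonup0$, and $x_{j_k}\rightharpoonup x$ along indices with $[j_k]=i$. Consequently $T_iAx_{j_k}=Ax_{j_k}-w_{j_k}\rightharpoonup Ax$. Put $w=Ax-T_iAx$. Firm nonexpansiveness gives

$$
\begin{aligned}
0&\le\langle w_{j_k}-w,\ T_iAx_{j_k}-T_iAx\rangle\\
&=s_{j_k}(z)+\langle w_{j_k},Az-T_iAx\rangle-\langle w,T_iAx_{j_k}-T_iAx\rangle\ \longrightarrow\ -\|w\|^2 .
\end{aligned}
$$

So $w=0$. Thus $\omega_w(x_n)\subset\Omega$, and (ii) follows from (3.2) and Lemma 2.2.

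Clearly (ii) implies (iii). If (i) fails, take a unit vector $e\in E$ and a point $z\in\Omega$, and set

$$C=\Omega+\mathbb Re,\qquad Q=\{y:\langle y-Az,Ae\rangle=0\}.$$

The set $C$ is closed because $e\perp\Omega-\Omega$. For $z'\in\Omega$ we have $\langle A(z'+te)-Az,Ae\rangle=t$, so this SFP has solution set $\Omega$. The sequence $x_n=z+(-1)^ne$ satisfies (1.4) with $\gamma=2$, and (iii) fails. $\square$

For general cutters, density is not enough.

**Theorem 3.4.** *Let $\Omega\subset\mathcal H$ be nonempty, closed and convex.*

*(a) Suppose $\mathcal R=\mathcal K$. For every SCFP with solution set $\Omega$ and demiclosed cutters $U_i,T_i$, every sequence generated by (1.3) under (3.1) converges weakly to a point $x^*\in\Omega$, and $x^*=\lim P_\Omega x_n$.*

*(b) Suppose $\mathcal R\ne\mathcal K$. There is an SCFP with solution set $\Omega$ and $p=1$ for which some sequence generated by (1.3) with $\gamma_n\equiv2$ has no weak cluster point in $\Omega$. One can take $U_1$ to be a projection and $T_1$ to be the subgradient projection of a Lipschitz convex function.*

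*Proof.* Assume $0\in\Omega$.

(a) We bound the residuals on blocks of consecutive indices, using the averaging over signs familiar from Orlicz's theorem on unconditionally convergent series. Write $s_j=s_j(0)$ and $M=2\|x_1\|$. Fix an integer $l\ge1$. All sums below run over $n\le j<n+lp$, and $o(1)$ refers to $n\to\infty$.

We have $A^*\sum\gamma_jw_j=x_n-x_{n+lp}-\sum b_j$ and $D\sum\gamma_jw_j\to0$. By (2.4),

$$\Big\|\sum\gamma_jw_j\Big\|\le M+o(1).$$

Each $q\in G_0$ is a fixed point of every $T_i$, so $\langle w_j,q\rangle\le s_j$. Hence $|\langle w_j,q\rangle|\le2s_j-\langle w_j,q\rangle$, and

$$\sup_{q\in G_0}\sum\gamma_j|\langle w_j,q\rangle|\le M+o(1).$$

For every choice of signs, Lemma 3.1(b) now gives

$$\delta\Big\|\sum\pm\gamma_jw_j\Big\|\le\nu\Big(\sum\pm\gamma_jw_j\Big)\le2M+o(1).$$

Squaring and averaging over the signs, we obtain

$$\limsup_{n\to\infty}\sum_{j=n}^{n+lp-1}\gamma_j^2\|w_j\|^2\le\frac{4M^2}{\delta^2}. \tag{3.3}$$

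The right side does not depend on $l$.

Let $x_{n_k}\rightharpoonup x$ and fix $i$. The weak closure of $\{x_n\}$ is bounded and lies in a separable subspace, so its weak topology is given by a metric $\varrho$. By Lemma 3.2(c) and (3.3), for each $l$ we can choose $n=n_k$ so large that $\varrho(x_j,x)\le1/l$ throughout the block and the sum in (3.3) is at most $M'=4M^2/\delta^2+1$. The block contains $l$ indices congruent to $i$ modulo $p$. One of them, $j_l$, satisfies $\gamma_{j_l}^2\|w_{j_l}\|^2\le M'/l$.

Thus $Ax_{j_l}\rightharpoonup Ax$ and $(I-T_i)Ax_{j_l}\to0$, so $T_iAx=Ax$. Together with Lemma 3.2(c), this shows $\omega_w(x_n)\subset\Omega$. Lemma 2.2 completes the proof of (a).

(b) If $\mathcal R$ is not dense, use the example in the proof of Theorem 3.3. There $z\pm e\notin\Omega$, and $P_Q$ is the subgradient projection of $d(\cdot,Q)$. So assume that $\mathcal R$ is dense and different from $\mathcal K$.

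*Step 1: almost orthonormal directions.* Lemma 3.1(b) provides unit vectors $u_j$ with $\nu(u_j)\to0$. Since $\mathcal R$ is dense, the same lemma gives $u_j\rightharpoonup0$. Put $a_j=A^*u_j$ and $r_j^\pm=P_G(\pm u_j)$. As $0\in G$, we have $r_j^\pm\in G_0$, and (2.2) gives

$$\|r_j^\pm\|^2\le\langle\pm u_j,r_j^\pm\rangle\le\nu(u_j),\qquad \sup_{q\in G}\langle\pm u_j-r_j^\pm,q\rangle\le\nu(u_j). \tag{3.4}$$

Let $\theta_j=\theta4^{-j}$, where $\theta\in(0,1)$ is a sufficiently small absolute constant. The constants implied by $O(\cdot)$ below are absolute and independent of $\theta$. Since $a_j\rightharpoonup0$, we can pass to a subsequence for which $\nu(u_j)\le\theta_j^2$ and

$$|\langle a_i,a_j\rangle|\le\theta_{\max(i,j)},\qquad|\langle A^*r_i^\pm,a_j\rangle|\le\theta_{\max(i,j)}\qquad(i\ne j). \tag{3.5}$$

For $i>j$, the second bound follows from $\|r_i^\pm\|\le\theta_i$. Note also that $\langle u_i,u_j\rangle=\langle a_i,a_j\rangle+\langle Du_i,Du_j\rangle$ and $\|Du_j\|\le\theta_j$. In particular, $1-\theta_j\le\|a_j\|^2\le1$.

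*Step 2: the cutter and the orbit.* Define

$$\xi_n=a_{2n-1}+\sum_{j\ge1}2^{-j}a_{2j},\qquad h_n=(u_{2n-1}-r^+_{2n-1})+(-u_{2n+1}-r^-_{2n+1}),$$

and $\ell_n(y)=\langle h_n,y\rangle-2\theta_{2n-1}$. Then $\|\xi_n\|\le2$, and $\ell_n\le0$ on $G$ by (3.4). Step 1 yields

$$
\begin{gathered}
\|h_n\|^2=2+O(\theta_{2n}),\qquad \|A^*h_n-(\xi_n-\xi_{n+1})\|=O(\theta_{2n}),\\
\ell_n(A\xi_n)=1+O(\theta_{2n}),\qquad \ell_m(A\xi_n)\le O(\theta)\quad(m\ne n).
\end{gathered}\tag{3.6}
$$

The function

$$\varphi(y)=\max\Big\{\tfrac1{10}d(y,G),\ \sup_m\ell_m(y)\Big\}$$

is convex, Lipschitz and nonnegative, and its zero set is $G$. Let $T_1$ be its subgradient projection.

On the open ball of radius $1/10$ about $A\xi_n$, (3.6) shows that $\ell_n>3/4$, while every other function in the maximum is below $1/4$. So on this ball $T_1$ agrees with the projection onto the half-space $H_n=\{\ell_n\le0\}$.

The operator $W_n=I-2A^*(I-P_{H_n})A$ is nonexpansive by (2.5), and (3.6) gives $\|W_n\xi_n-\xi_{n+1}\|=O(\theta_{2n})$. Set $x_1=\xi_1$ and $x_{n+1}=W_nx_n$. Summing the errors gives $\|x_n-\xi_n\|=O(\theta)<1/10$. Therefore

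$$x_{n+1}=x_n-2A^*(I-T_1)Ax_n=x_n-c_nA^*h_n,\qquad 0\le c_n\le2. \tag{3.7}$$

*Step 3: the solution set.* The vectors $h_n$ involve only odd indices, and $\sum_{i\text{ odd}}\theta_{\max(i,2j)}=O(j\theta_{2j})$. Hence (3.5) and (3.7) give, for all $j$ and $n$,

$$\langle u_{2j},Ax_n\rangle=\langle a_{2j},x_n\rangle=2^{-j}+O(j\theta_{2j})\ge2^{-j-1}.$$

This lower bound extends to the weakly compact set $Z=\overline{\operatorname{conv}}\{x_n\}$. On the other hand, $|\langle u_{2j},y\rangle|\le c_y16^{-j}$ for $y\in\mathcal R$. Thus

$$A(Z)\cap\mathcal R=\emptyset. \tag{3.8}$$

Let $C=\Omega+\{t\zeta:0\le t\le1,\ \zeta\in Z\}$, which is closed and convex, and let $U_1=P_C$. If $z\in\Omega$ and $A(z+t\zeta)\in G$, then $tA\zeta\in G-G\subset\mathcal R$, so $t=0$ by (3.8). The solution set $C\cap A^{-1}(G)$ is therefore $\Omega$.

Since $Z\subset C$, (3.7) shows that $(x_n)$ is generated by (1.3). Its weak cluster points lie in $Z$, which is disjoint from $\Omega$ by (3.8). $\square$

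**Corollary 3.5.** *(a) At the critical step, (1.3) converges weakly to a solution for every consistent MSSFP with operator $A$ and every starting point if and only if $A$ does not attain its norm.*

*(b) No nonzero $A$ has this property for all consistent SCFPs with demiclosed cutters.*

*(c) If $A$ is compact, the criteria of Theorems 3.3 and 3.4 both reduce to $E=\{0\}$.*

*Proof.* If the norm is not attained, then $E=\{0\}$ for every $\Omega$. Otherwise $E\neq\{0\}$ for $\Omega=\{0\}$. This proves (a).

For $\Omega=\{0\}$ we have $\mathcal R=D(\mathcal K)$. The self-adjoint operator $D$ is not bounded below, by (2.4), so it is not onto. This proves (b).

If $A$ is compact, then $D^2(\mathcal K)$ is closed and has finite codimension. The larger subspace $\mathcal R$ is then closed too, which proves (c). $\square$

**Remark 3.6.** Convolution with a probability density on $L^2(\mathbb R^d)$ has norm $1$. It does not attain this norm, since its Fourier multiplier has modulus less than $1$ away from the origin. For such a blurring operator, the CQ algorithm with $\gamma=2$ converges weakly to a solution of every consistent SFP, whereas its version with subgradient projections can fail.

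For $A=I$, the first criterion says that $\Omega$ lies in no closed hyperplane, and the second that its affine hull is $\mathcal H$. In $\ell^2$, the Hilbert cube satisfies only the first. The positive cone satisfies both, although its interior is empty.

The next example shows that Theorem 3.3 covers sequences whose residuals do not vanish.

**Example 3.7.** Let $A$ be any operator of norm $1$ that does not attain its norm. Then $1$ is a non-isolated point of the spectrum of $AA^*$. Choose unit vectors $k_n$ in mutually orthogonal spectral subspaces so that the vectors $a_n=A^*k_n$, which are mutually orthogonal, satisfy $\sum(1-\|a_n\|^2)\le1/10$. Take $p=2$, $C_1=C_2=\mathcal H$, and

$$Q_i=\{k_n-k_{n+1}:[n]=i\}^\perp .$$

With $\gamma_n\equiv2$, the $n$th step of (1.3) maps $a_n$ to $a_n-\|a_n\|^2(a_n-a_{n+1})$. This point is within $2(1-\|a_n\|^2)$ of $a_{n+1}$. Starting at $x_1=a_1$, we get $\|x_n-a_n\|\le1/5$, and hence

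$$2\|w_n\|\ge\|x_{n+1}-x_n\|\ge\sqrt{9/5}-2/5>9/10\qquad\text{for all }n.$$

Nevertheless $(x_n)$ converges weakly to a solution. All four sets are linear subspaces, so for each constant step below $2$ the convergence is in norm [2].

We now drop all assumptions on $\mathcal R$ and consider projections, starting with a single pair of sets.

**Theorem 3.8.** *Let $(x_n)$ be generated by (1.4) with $\gamma=2$ for a consistent SFP. Put $m_n=\frac12(x_n+x_{n+1})$, $\Lambda=d(x_1,\Omega)$ and $x^*=\lim P_\Omega x_n$. There is $e\in E$ such that*

$$x_n-(-1)^ne\rightharpoonup x^*.$$

*In particular, the midpoints $m_n$ converge weakly to the solution $x^*$. Moreover,*

$$\sum_{n\ge1}d(Am_n,Q)^2\le\frac{\Lambda^2}4,\qquad\|x_{n+2}-x_n\|\le\frac{4\Lambda}{\sqrt{n-1}}\quad(n\ge2). \tag{3.9}$$

*Proof.* By (2.4), the map $(u,v)\mapsto Du+Av$ is the adjoint of an isometry. Since $Am_n-P_QAx_n=D^2w_n-\frac12Ab_n$, it follows that

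$$d(Am_n,Q)^2\le\|Dw_n\|^2+\tfrac14\|b_n\|^2.$$

Summing (3.2) with $z=P_\Omega x_1$ proves the first estimate.

Let $f(x)=\frac12d(Ax,Q)^2$, $v_n=\nabla f(x_n)=A^*w_n$ and $d_n=x_{n+1}-x_n=-2v_n-b_n$. For $n\ge2$ we have $x_n\in C$. Hence $\langle b_n,d_n\rangle\ge0$ by (2.2), and so $-\langle v_n,d_n\rangle\ge\frac12\|d_n\|^2$. With $\delta_n=d_n-(v_{n+1}-v_n)$, inequality (2.3) gives

$$f(x_n)-f(x_{n+1})\ge-\langle v_{n+1},d_n\rangle+\tfrac12\|v_{n+1}-v_n\|^2\ge\tfrac12\|\delta_n\|^2 .$$

Thus $\sum_{n\ge2}\|\delta_n\|^2\le2f(x_2)\le\Lambda^2$. Also $\sum\|b_n\|^2\le\Lambda^2$ by (3.2). The identity

$$x_{n+2}-x_n=2\delta_n-(b_{n+1}-b_n)$$

now gives $\sum_{n\ge2}\|x_{n+2}-x_n\|^2\le16\Lambda^2$. The terms of this series are nonincreasing, because the iteration operator is nonexpansive. This proves the second estimate.

Apply Lemma 2.3(a) to the square of the iteration operator. We get $x_{2n}\rightharpoonup x^+$ and $x_{2n+1}\rightharpoonup x^-$. The weak limit $\frac12(x^++x^-)$ of $(m_n)$ lies in $C$, and its image lies in $Q$ by the first estimate. By Lemma 2.2(b) it equals $x^*$. Finally, $e=\frac12(x^+-x^-)$ is the weak limit of $A^*w_{2n}$, so $e\in E$ by Lemmas 3.1(a) and 3.2(b). $\square$

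In the absence of a constraint, the oscillation converges in norm without any compactness or symmetry assumption. We prove this for a general gradient iteration. The device of comparing two terms through a much later one is borrowed from Jones's proof of convergence of the greedy algorithm [17].

**Theorem 3.9.** *Let $f$ be a convex function on a Hilbert space with an $L$-Lipschitz gradient and a minimizer. If $x_{n+1}=x_n-(2/L)\nabla f(x_n)$, then $(-1)^n\nabla f(x_n)$ converges in norm.*

*Proof.* Assume $L=1$ and $\min f=f(z)=0$. Put

$$v_n=\nabla f(x_n),\qquad m_n=x_n-v_n,\qquad g_n=f(x_n)-\tfrac12\|v_n\|^2,\qquad\beta_{nk}=\langle v_k,m_n-m_k\rangle .$$

Since $x_n=m_n+v_n$ and $x_{n+1}=m_n-v_n$, we have, for every $y$,

$$m_n-m_{n+1}=v_n+v_{n+1},\qquad 4\langle v_k,m_k-y\rangle=\|x_k-y\|^2-\|x_{k+1}-y\|^2. \tag{3.10}$$

Applying (2.3) to the pairs $(x_n,x_k)$, $(x_n,z)$ and $(z,x_n)$ gives

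$$\beta_{nk}\le g_n-g_k,\qquad 0\le g_n\le\langle v_n,m_n-z\rangle .$$

By (3.10), $\sum g_n<\infty$. Also $\|v_{n+1}\|^2-\|v_n\|^2=\beta_{n,n+1}+\beta_{n+1,n}\le0$, so $\|v_n\|$ decreases to a limit $\rho$. Hence

$$\eta_n:=\tfrac14(\|v_n\|^2-\rho^2)+\tfrac12g_n\to0 .$$

From $\beta_{nk}\le g_n$ we obtain $|\beta_{nk}|\le2g_n-\beta_{nk}$, and also

$$\|x_{K+1}-m_n\|^2\ge\|v_{K+1}\|^2-2\beta_{n,K+1}\ge\rho^2-2g_n .$$

Summing the second identity in (3.10) with $y=m_n$ therefore yields

$$\sum_{k=n}^K|\beta_{nk}|\le2Kg_n+\tfrac14\big(\|v_n\|^2-\|x_{K+1}-m_n\|^2\big)\le2Kg_n+\eta_n. \tag{3.11}$$

Let $e_n=(-1)^nv_n$. Then $e_n-e_{n+1}=(-1)^n(m_n-m_{n+1})$, so for $k\ge N$,

$$\|e_N-e_k\|^2=\|v_N\|^2-\|v_k\|^2-2\langle e_k,e_N-e_k\rangle\le4\eta_N+4\sum_{n=N}^k|\beta_{nk}|.$$

Average over $k$, interchange the sums and use (3.11). Since $\frac1K\sum_{n\le K}\eta_n\to0$,

$$\limsup_{K\to\infty}\frac1K\sum_{k=N}^K\|e_N-e_k\|^2\le\varepsilon_N:=4\eta_N+8\sum_{n\ge N}g_n .$$

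Averaging the inequality $\|e_N-e_{N'}\|^2\le2\|e_N-e_k\|^2+2\|e_{N'}-e_k\|^2$ over $k$ now gives $\|e_N-e_{N'}\|^2\le2\varepsilon_N+2\varepsilon_{N'}$. As $\varepsilon_N\to0$, the sequence $(e_n)$ is Cauchy. $\square$

**Corollary 3.10.** *In Theorem 3.8, suppose that $C$ is a closed affine subspace, for instance $C=\mathcal H$. Then $(-1)^n(x_n-m_n)\to e$ in norm, and $d(Ax_n,Q)\to\|e\|$. If moreover $\mathcal R$ is dense, then $d(Ax_n,Q)\to0$.*

*Proof.* For $n\ge2$, (1.4) is the gradient iteration for the restriction of $\frac12d(A\,\cdot,Q)^2$ to $C$, whose gradient at $x_n$ is $x_n-m_n$. Theorems 3.8 and 3.9 give the first claim. The others follow from $x_n-m_n=A^*w_n+\frac12b_n$, (2.4), and Lemmas 3.1(a) and 3.2(a). $\square$

**Remark 3.11.** These results are sharp in three respects. In (b) and (c), $H$, $\Gamma$ and $(y_n)$ are as in Lemma 2.3(d).

(a) *The order $n^{-1/2}$ in (3.9) is optimal as a bound uniform over all problems.* Given $N\ge1$, let $a=2\sqrt N$, $A=I$, $C=\mathbb R^3$, and let $Q$ be the tetrahedron with vertices $(\pm a,0,1)$ and $(0,\pm a,-1)$. If $|\alpha|=|\beta|=a$ and $t\ge2N+1$, then (2.2) shows that

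$$P_Q(\alpha,\beta,t)=(\alpha,0,1),\qquad P_Q(\alpha,\beta,-t)=(0,\beta,-1).$$

Start at $x_1=(a,a,4N+1)$, so that $\Lambda^2\le20N^2$. The first $N+1$ steps alternately change the signs of the second and first coordinates. Each also reverses the third coordinate and lowers its modulus by $2$. Hence $\|x_{N+2}-x_N\|^2\ge32N\ge\Lambda^2/N$.

(b) *In Corollary 3.10 the midpoints may converge only weakly.* On $\ell^2\times\mathbb R$ take $A(y,t)=(y/\sqrt2,t)$, $C=H\times\mathbb R$ and $Q=\Gamma\times\{0\}$. The iteration is $(y,t)\mapsto(P_HP_\Gamma y,-t)$.

(c) *Corollary 3.10 fails for general $C$.* On $\ell^2\times\ell^2$ let $V(y,y')=(P_Hy',P_Hy)$, and take $A=((I-V)/2)^{1/2}$, $C=\Gamma\times\Gamma$ and $Q=\{0\}$. Then $\|A\|=1$, and $(y_1,0),(0,y_2),(y_3,0),\dots$ is an orbit. Its increments tend to zero weakly but not in norm.

Finally we return to the cyclic algorithm, with $A$ compact. The proof adapts to weak cluster sets the principle that a nonexpansive evolution acts isometrically on its limit sets [15].

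**Theorem 3.12.** *Let $A$ be compact, and let $(x_n)$ be generated by (1.3) with $\gamma_n\equiv2$, $U_i=P_{C_i}$ and $T_i=P_{Q_i}$ for a consistent MSSFP. Fix $z\in\Omega$. There are linear subspaces $M_1,\dots,M_p$ of the finite-dimensional space $E$, and a sequence satisfying*

$$\bar x_{n+1}-z=(I-2P_{M_{[n]}})(\bar x_n-z),$$

*such that $x_n-\bar x_n\rightharpoonup0$.*

*Proof.* Assume $z=0$. Put $F_i=(I-P_{Q_i})A$, $V_i=I-2A^*F_i$, $S_i=P_{C_i}V_i$ and $S=S_p\cdots S_1$. Let $Y_i$ be the weakly compact set of weak cluster points of $(x_{kp+i})_{k\ge0}$, and let $Y_{p+1}=Y_1$.

Suppose $x_{n_k}\rightharpoonup y$ with $[n_k]=i$. Compactness of $A$ gives $Ax_{n_k}\to Ay$, and hence $w_{n_k}\to F_iy$. By Lemma 3.2,

$$F_iy\in\mathcal R^\perp,\qquad\langle F_iy,P_{Q_i}Ay\rangle=0. \tag{3.12}$$

Moreover $x_{n_k+1}\rightharpoonup V_iy$, so $V_iy\in C_i$. It follows that $S_i=V_i$ on $Y_i$, that $S_i(Y_i)=Y_{i+1}$, and that $S_iy-y\in E$ for $y\in Y_i$.

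For $y,y'\in Y_1$, the set $Y_1\cap(\{y,y'\}+E)$ is norm compact, and $S$ maps it onto itself. By Lemma 2.3(c), $\|Sy-Sy'\|=\|y-y'\|$. Since each $S_i$ is nonexpansive, each $V_i$ is isometric on $Y_i$. For $y,y'\in Y_i$, identity (2.5) then forces

$$\langle F_iy,P_{Q_i}Ay-P_{Q_i}Ay'\rangle+\langle F_iy',P_{Q_i}Ay'-P_{Q_i}Ay\rangle=0 .$$

Both terms are nonnegative by (2.2), so both vanish. With (3.12) and $AA^*F_iy=F_iy$, this gives

$$\langle A^*F_iy',\ y-A^*F_iy\rangle=\langle F_iy',P_{Q_i}Ay\rangle=0 .$$

Set $M_i=\operatorname{span}A^*F_i(Y_i)\subset E$ and $J_i=I-2P_{M_i}$. The last identity says that $A^*F_iy=P_{M_i}y$ for $y\in Y_i$. Thus $S_i=J_i$ on $Y_i$. Passing to weakly convergent subsequences, and using that $P_{M_i}$ has finite rank, we also obtain

$$x_{n+1}-J_{[n]}x_n=2\big(P_{M_{[n]}}x_n-A^*w_n\big)-b_n\to0. \tag{3.13}$$

The orthogonal operator $J=J_p\cdots J_1$ is the identity on $E^\perp$. Its integer powers therefore have compact closure in the operator norm, and every operator in this closure maps $Y_1$ into $Y_1$. Hence all weak cluster points of $\tilde x_k=J^{-k}x_{kp+1}$ lie in $Y_1$. For $y\in Y_1$, the distance

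$$\|\tilde x_k-y\|=\|S^kx_1-S^ky\|$$

is nonincreasing in $k$. By Lemma 2.2(a), $\tilde x_k$ converges weakly to some $\bar x_1$.

Define $\bar x_{n+1}=J_{[n]}\bar x_n$. The same compactness gives

$$x_{kp+1}-\bar x_{kp+1}=J^k(\tilde x_k-\bar x_1)\rightharpoonup0,$$

and (3.13) extends this to the other residues modulo $p$. $\square$

**Remark 3.13.** If the largest singular value of the compact operator $A$ is simple, then $\dim E\le1$, and $(\bar x_n)$ has period dividing $2p$. For $\dim E=2$ it need not be periodic, as reflections in two lines of the plane show. We do not describe the oscillation in the remaining case, where $p\ge2$, $A$ is not compact and $E\ne\{0\}$.
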